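# Every Power Between $n^{1/2}$ and $n$ Is a Critical Depth for Deep Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Huo proved learning rates for least squares over deep convolutional neural networks (DCNNs) with unrestricted parameters and depth $n^\alpha$, $\alpha<1/2$, where $n$ is the sample size. They left the range $1/2\le\alpha<1$ open. We show that their theorem extends to no exponent in this range, and that the outcome there depends on the input distribution. For each $\beta\in[1/2,1)$ we construct an atomless input distribution under which every least squares estimator has excess error of exact order $n^{\alpha/\beta-1}$ for all $\alpha\le\beta$. Thus all minimizers learn below depth $n^\beta$, and none learns at that depth. The case $\beta=1/2$ shows that the rate $n^{-1/3}$ of Zhou and Huo at depth $n^{1/3}$ is sharp up to logarithms. For the same distributions we determine the depth exponent at which noisy binary labels can first be interpolated, and the error of the best interpolant.

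## 1. Introduction

A deep neural network can be far more flexible than its number of parameters suggests. It is therefore a basic question how deep a network may be before fitting noisy data harms its predictions.

We study this question for the one-channel DCNNs of [2], which have $O(J)$ free parameters at depth $J$. Zhou and Huo [1] showed that, for a smooth regression function and any input distribution, truncated least squares at depth $J=\lceil n^\alpha\rceil$ has excess error
$$O\big((\log n)^2\,n^{-\min\{1-2\alpha,\ \alpha\}}\big),\qquad 0<\alpha<1/2. \tag{1.1}$$
They impose no bounds on filters or biases. For atomless input distributions, they also deepened this estimator into an interpolating network with $O(n^{1+\alpha})$ parameters and the same rate. The networks with $1/2\le\alpha<1$ are still underparameterized, but they lie beyond the pseudo-dimension estimate of [1], and their learning rates were left open there.

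Our first result shows that each $\beta\in[1/2,1)$ is the critical exponent of some input distribution. It gives matching upper and lower bounds, with no logarithmic gap, for every empirical risk minimizer. The failure at depth $n^\beta$ therefore cannot be repaired by choosing a good minimizer. Our second result gives one distribution that defeats all exponents in $[1/2,1)$ at once. Our third result concerns interpolation, and our fourth shows that a distribution with critical exponent above $1/2$ must be about as singular as our examples.

The mechanism is as follows. We place the inputs on a thin random Cantor set. A DCNN of depth $J$ can distinguish about $J^{1/\beta}$ of its cells and assign them signs at will. However large its weights are, it is almost constant on nearly all of these cells. A minimizer must fit the noise, and it cannot do so with narrow spikes.

Section 2 fixes the setting and Section 3 states the results. Section 4 builds DCNNs that fit noise. Section 5 constructs the distributions and proves the theorems. Section 6 discusses earlier work.

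## 2. Problem Formulation

### 2.1. The networks and their hypothesis space

Fix integers $2\le S\le d$, and let $\Omega=[-1,1]^d$ and $\sigma(u)=\max\{0,u\}$. A filter is a real sequence $w$ supported in $\{0,\dots,S\}$. We write $(w*u)_i=\sum_k w_ku_{i-k}$, extending finite vectors by zero.

**Definition 1.** A DCNN of depth $J$ has widths $d_j=d+jS$ and layers $h^{(0)}(x)=x$,
$$h^{(j)}_i(x)=\sigma\big((w^{(j)}*h^{(j-1)}(x))_i-b^{(j)}_i\big),\qquad 1\le i\le d_j,\quad 1\le j\le J.$$
For $j<J$ the bias $b^{(j)}$ is *identical-in-middle*: its entries are equal, except possibly the first $S-1$ and the last $S-1$. The hypothesis space $\mathcal H_J$ consists of all functions $c\cdot h^{(J)}(x)+a$ with $c\in\mathbb R^{d_J}$ and $a\in\mathbb R$.

This is the space of [1, Theorem 2]. As in the parameter count there, each element is the output of one network.

### 2.2. Data and least squares estimators

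The sample $D=\{(x^i,y^i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$ on $\Omega\times[-1,1]$. Other bounds on $y$ reduce to this one by scaling. Let $\rho_\Omega$ be the marginal of $x$, let $\|\cdot\|_2$ be the norm of $L^2(\rho_\Omega)$, and put
$$f_\rho(x)=\mathbb E[y\mid x],\qquad \zeta^i=y^i-f_\rho(x^i),\qquad \varepsilon_D(f)=\frac1n\sum_{i=1}^n(f(x^i)-y^i)^2 .$$
We write $\pi$ for truncation to $[-1,1]$. The excess error of $\pi f$ is $\|\pi f-f_\rho\|_2^2$.

**Assumption A.** The function $f_\rho$ is Lipschitz, and $\operatorname{Var}(y\mid x)\ge v_0$ almost surely for some $v_0>0$.

The Sobolev condition in [1] implies Lipschitz continuity. A fair sign $y$ independent of $x$ satisfies both that condition and Assumption A.

**Definition 2.** A *least squares estimator* of depth $J$ is any $f\in\mathcal H_J$ with $\varepsilon_D(f)\le\inf_{\mathcal H_J}\varepsilon_D+1/n$.

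Such estimators always exist, and they include all exact minimizers. We denote by $\mathcal H_{int,J}$ the set of $f\in\mathcal H_J$ with $f(x^i)=y^i$ for all $i$.

"With high probability" means with probability tending to one as $n\to\infty$. Positive constants $c,C$, and those implied by $\asymp$, may depend on $d,S,\alpha,\beta,\rho$. They never depend on $n$, $J$ or the estimator.

## 3. Main Results

Our first result gives exact learning rates for a family of input distributions.

**Theorem 1.** *For every $\beta\in[1/2,1)$ there is an atomless probability measure $\mu_\beta$ on $\Omega$ with the following property. Let $\rho$ satisfy Assumption A with $\rho_\Omega=\mu_\beta$, and let $J=\lceil n^\alpha\rceil$. With high probability, every least squares estimator $f$ of depth $J$ satisfies*
$$c\,n^{\alpha/\beta-1}\le\|\pi f-f_\rho\|_2^2\le C\,n^{\alpha/\beta-1}\qquad\text{if }0<\alpha\le\beta, \tag{3.1}$$
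$$\|\pi f-f_\rho\|_2^2\ge c\,n^{1-\alpha/\beta}\qquad\text{if }\beta<\alpha<1. \tag{3.2}$$

Three choices of $\beta$ show how far (1.1) can be improved.

- For $\beta=1/2$, the error has order $n^{-(1-2\alpha)}$. Hence (1.1) is sharp up to the factor $(\log n)^2$ for all $1/3\le\alpha<1/2$.
- For $\beta=\alpha$, every minimizer has error bounded away from zero. Hence even consistency fails at each $\alpha\in[1/2,1)$.
- For $\beta>\alpha\ge1/2$, every minimizer learns at a polynomial rate, although the bound of [1] is vacuous.

If we pass to subsequences, one distribution serves for the whole range.

**Theorem 2.** *There is an atomless probability measure $\mu_*$ on $\Omega$ with the following property. Let $\rho$ satisfy Assumption A with $\rho_\Omega=\mu_*$. For every $\alpha\in[1/2,1)$ there is a sequence of sample sizes $n\to\infty$ along which, with high probability, every least squares estimator $f$ of depth $\lceil n^\alpha\rceil$ satisfies $\|\pi f-f_\rho\|_2^2\ge c$.*

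Next we consider the error of the best interpolant, which is the quantity bounded in [1, Theorem 3].

**Theorem 3.** *In the setting of Theorem 1, suppose that $y\in\{-1,1\}$, and put $\gamma=2\beta/(1+\beta)$. If $0<\alpha<\gamma$, then $\mathcal H_{int,J}$ is empty with high probability. If $\gamma<\alpha<1$, then with high probability it is nonempty and*
$$\inf_{f\in\mathcal H_{int,J}}\|\pi f-f_\rho\|_2^2\asymp n^{1-\alpha/\beta}.$$

Since $\gamma>\beta$, least squares breaks down at a depth polynomially smaller than the depth needed to interpolate. Also, $\gamma\to1$ as $\beta\to1$. So no depth exponent below $1$ permits interpolation under all atomless marginals, even for binary labels.

Our last result explains why the examples are singular.

**Theorem 4.** *Let $1/2\le\beta<\alpha<1$ and $y\equiv0$. Suppose that $\mu=\rho_\Omega$ satisfies*
$$(\mu\otimes\mu)\{\|x-x'\|_\infty\le2^{-t}\}\le Ct^{-1/\beta},\qquad t\ge1. \tag{3.3}$$
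*Then, with high probability, some exact minimizer $f$ of depth $\lceil n^\alpha\rceil$ has $\|\pi f-f_\rho\|_2^2\ge1/2$.*

Every distribution with a bounded density satisfies (3.3) with $\beta=1/2$. The measure $\mu_\beta$ satisfies (3.3) with its own $\beta$, so it has the largest critical exponent that this condition allows.

## 4. Fitting Noise by DCNNs

The construction has three steps. We first show that a DCNN can run a sequential program at a constant cost in depth per instruction. We then give a program that sorts the inputs into buckets and stores one bit per bucket. Finally we choose the bits to follow the noise.

### 4.1. The First Step: Running a program on a DCNN

Let $H(u)=\mathbf 1[u\ge0]$. A *program* has $d+20$ real registers. Initially the first $d$ hold $x$ and the others hold $0$. An instruction overwrites one register by $u$, $\sigma(u)$ or $H(u)$, where $u$ is an affine function of the registers. The output is the final content of one register.

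**Proposition 1.** *There is $C_0=C_0(d,S)$ with the following property. If $F$ is computed by a program of length between $1$ and $J/C_0$, then there are $f_1,f_2,\ldots\in\mathcal H_J$ such that, for each $x\in\Omega$, $f_\nu(x)=F(x)$ for all large $\nu$.*

*Proof.* Replace $H(u)$ by $\sigma(\nu u+1)-\sigma(\nu u)$. By induction on the instructions, this changes nothing at a fixed $x$ once $\nu$ is large. Store each register as a difference of two ReLU neurons. The modified program is then a recursion $v\mapsto\sigma(Av)$, with one matrix $A$ per instruction, followed by a linear readout. It starts from
$$v^0=(1,\,x_1+1,\dots,x_d+1,\,1,\dots,1)\in\mathbb R^{d+S}.$$
All its vectors are nonnegative, are bounded on $\Omega$, and have dimension at most $r=2d+42$. We keep their first and last entries equal to $1$.

*One instruction is one convolution.* For now we work with sequences on $\mathbb Z$. Let $A$ be a $b\times a$ matrix. Let $\mathcal P=\{p_1<\dots<p_a\}$ and $\mathcal Q=\{q_1<\dots<q_b\}$ be sets of integers such that

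1. the differences $q_l-p_i$ are distinct;
2. if $z-p_1$ and $z-p_a$ both lie in $\mathcal Q-\mathcal P$, then $z\in\mathcal Q$.

Let $u$ hold the entries of $v$ on $\mathcal P$ and vanish elsewhere. Put $W_{q_l-p_i}=A_{li}$. At all other integers within distance $p_a-p_1$ of $\mathcal Q-\mathcal P$ put $W=-\Lambda$, where $\Lambda>0$, and elsewhere put $W=0$. Then $(W*u)_{q_l}=(Av)_l$.

Let $z\notin\mathcal Q$. If no $z-p_i$ lies in $\mathcal Q-\mathcal P$, every term of $(W*u)_z$ is nonpositive. Otherwise, by property 2, one of $W_{z-p_1}$ and $W_{z-p_a}$ equals $-\Lambda$. Since $v_1=v_a=1$, a large $\Lambda$ makes $(W*u)_z\le0$ for all $x\in\Omega$. Thus $\sigma(W*u)$ holds $\sigma(Av)$ on $\mathcal Q$ and vanishes elsewhere.

We alternate between dense layouts $\{0,1,2,\dots\}$ and sparse layouts $\{0,2r,4r,\dots\}$. Property 1 holds in both directions. From dense to sparse, $\mathcal Q-\mathcal P$ consists of blocks of $a$ consecutive integers, more than $a-1$ apart. So $z$ and $z-a+1$ must be the two ends of one block, which gives property 2. From sparse to dense, $\mathcal Q-\mathcal P\subset[-p_a,b-1]$, so the two conditions force $0\le z\le b-1$.

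*Short filters and scalar biases.* Translate $W$ so that its support lies in $\{0,\dots,C\}$. This only translates the layout. As in [2], factoring a real polynomial into factors of degree at most two gives $W=w^{(p)}*\cdots*w^{(1)}$ with $p\le C$. Choose scalar biases so that intermediate layer $j$ equals $w^{(j)}*\cdots*w^{(1)}*u$ plus a constant large enough to make it nonnegative. Convolution maps constant sequences to constant sequences, so the last bias can remove this constant and produce $\sigma(W*u)$. The whole program takes $T$ layers on $\mathbb Z$, where $T$ is at most $C$ times its length.

*Finite widths.* Take $C_0$ so large that $T_0:=J-T-1\ge ST$. In the first layer use the shift by one position, with bias $-1$. This produces $v^0$. Apply the same shift with zero bias in the next $T_0$ layers, and then apply the $T$ layers above.

In the network on $\mathbb Z$, every position $i$ of the final layout lies in $[T_0+1,\,T_0+d+S+ST]$. Its value depends only on positions in $[i-ST,i]$. This interval lies in $[1,d_{T_0+1}]$, because $T_0\ge ST$ and $S\ge2$. So the finite network computes the same values there, and its readout gives $f_\nu$. ∎

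In particular, for large $\nu$ the network $f_\nu$ agrees with $F$ on the sample. By dominated convergence, $\|\pi f_\nu-\pi F\|_2\to0$.

### 4.2. The Second Step: Hashing the inputs and storing bits

**Lemma 1.** *Let $\mu$ be a probability measure on $\Omega$, and let $t,N$ be positive integers with $(\mu\otimes\mu)\{\|x-x'\|_\infty\le2^{-t}\}\le1/N$. There is a map $\chi:\Omega\to\{0,\dots,N-1\}$ whose bucket masses $p_j=\mu\{\chi=j\}$ satisfy*
$$\sum_jp_j^2\le5/N, \tag{4.1}$$
*and such that, for every $b\in\{0,1\}^N$, the function $x\mapsto b_{\chi(x)}$ has a program of length at most $C(t+\sqrt N)$, where $C$ depends only on $d$.*

*Proof.* Take $\xi$ uniform in $[0,2^t]^d$ and put $\chi(x)=\lfloor N\{\xi\cdot x\}\rfloor$, where braces denote the fractional part. If $\chi(x)=\chi(x')$, then $\xi\cdot(x-x')$ is within $1/N$ of an integer. If $\|x-x'\|_\infty>2^{-t}$, we can condition on all but one coordinate of $\xi$ so that this number is uniform on an interval of length at least one. A collision then has probability at most $4/N$. Hence $\mathbb E_\xi\sum_jp_j^2\le5/N$, and some $\xi$ satisfies (4.1).

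For $0\le u<2^p$, the updates $u\leftarrow u-2^jH(u-2^j)$, $j=p-1,\dots,0$, compute $\{u\}$. Applying this to $\xi\cdot x+d2^t$ and then to $N\{\xi\cdot x\}$ yields $\chi$ in $O(t+\log N)$ instructions.

The table is read by bit extraction [3]. Put $r=\lceil\sqrt N\rceil$, pad $b$ with zeros, and let $\theta_j=\sum_{l=0}^{r-1}b_{rj+l}2^{-l-1}$. Compute
$$i=\sum_{j=1}^{r-1}H(\chi-jr),\qquad i'=\chi-ri,\qquad z=\theta_0+\sum_{j=1}^{r-1}(\theta_j-\theta_{j-1})H(i-j)=\theta_i .$$
For $l=0,\dots,r-1$, set $e\leftarrow H(2z-1)$ and $z\leftarrow2z-e$, and add $\sigma\big(e+H(i'-l)+H(l-i')-2\big)$ to the output. This returns $b_\chi$ in $O(r)$ instructions. ∎

### 4.3. The Third Step: Following the noise

**Lemma 2.** *Let Assumption A hold, and let $\chi$ satisfy (4.1) for $\mu=\rho_\Omega$, with $N\le n$ and $N\to\infty$. With high probability there are $\tau\in[0,2]$ and signs $s_j$ such that*
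$$\varepsilon_D(f_\rho+\tau s_\chi)\le\varepsilon_D(f_\rho)-cN/n .$$

*Proof.* Let $Z_j$ be the sum of the $\zeta^i$ in bucket $j$, let $s_j$ be its sign, and put $\tau=\frac1n\sum_j|Z_j|$. Expanding the square gives $\varepsilon_D(f_\rho+\tau s_\chi)=\varepsilon_D(f_\rho)-\tau^2$.

The buckets with $p_j\ge1/(2N)$ have total mass at least $1/2$. By (4.1) and the Cauchy–Schwarz inequality there are at least $N/20$ of them. For each of them $np_j\ge1/2$, so
$$\mathbb EZ_j^2\ge v_0np_j,\qquad \mathbb EZ_j^4\le4np_j+3(np_j)^2\le11(np_j)^2 .$$
Hölder's inequality gives $\mathbb E|Z_j|\ge(\mathbb EZ_j^2)^{3/2}(\mathbb EZ_j^4)^{-1/2}\ge c\sqrt{n/N}$. Hence $\mathbb E[n\tau]\ge c\sqrt{nN}$.

Changing one observation changes $n\tau$ by at most $4$, so $\operatorname{Var}(n\tau)\le8n$ by the Efron–Stein inequality. As $N\to\infty$, Chebyshev's inequality gives $\tau^2\ge cN/n$ with high probability. ∎

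## 5. Learning Rates of DCNNs under Cantor Marginals

We first construct marginals on which all DCNNs are nearly piecewise constant. We then bound the minimal empirical risk from above, and the empirical risk of an arbitrary network from below. Comparing the two bounds gives the theorems.

### 5.1. Constructing the marginals

Identify $t\in[0,1]$ with $(t,0,\dots,0)\in\Omega$. Let $\psi$ be a continuous piecewise linear function on $[0,\infty)$ with
$$\psi(0)=0,\qquad 1/4\le\psi'\le1,\qquad \psi(u)\ge u/2 .$$
Put $q_\ell=\lceil2^{\psi(\ell)}\rceil$, $\lambda_\ell=\sum_{i=1}^\ell(q_i+2)$ and $\delta_\ell=2^{-\lambda_\ell}$, with $\delta_0=1$. Summing a geometric series gives
$$2^{\ell/2}\le q_\ell\le\lambda_\ell\le26\cdot2^{\psi(\ell)},\qquad \ell\ge1. \tag{5.1}$$

The *slots* of level $\ell$ are the intervals $[i\delta_\ell,(i+1)\delta_\ell]\subset[0,1]$ with $i$ an integer. The only *cell* of level $0$ is $[0,1]$. Each cell of level $\ell-1$ contains $2^{q_\ell+2}$ slots of level $\ell$. We choose one slot from its first quarter and one from its last quarter. The $2^\ell$ chosen slots are the cells of level $\ell$.

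The cells shrink to a Cantor set $\mathcal C$. Let $\mu$ be the atomless measure that gives mass $2^{-\ell}$ to each cell of level $\ell$. Distinct cells of level $\ell$ are more than $\delta_\ell$ apart, so
$$(\mu\otimes\mu)\{|x-x'|\le2^{-\lambda_\ell}\}\le2^{-\ell}. \tag{5.2}$$

To choose the cells we need three counting estimates, proved in Appendix A. In Lemma 3 and Proposition 2, constants depend only on $d$ and $S$.

**Lemma 3.** *Let $J\ge2$, and let $f$ range over $\mathcal H_J$.*

*(a) Each $f$ has at most $2^{CJ}$ affine pieces on $[0,1]$.*

*(b) For $N$ points $t_i\in[0,1]$ and numbers $\tau_i$, there are at most $(2N)^{CJ}2^{CJ^2\log J}$ vectors $(\mathbf 1[f(t_i)\ge\tau_i])_{i\le N}$.*

*(c) For $N$ closed intervals $I_i\subset[0,1]$ and numbers $\tau_i$, there are at most $(2N)^{CJ}2^{CJ^3}$ vectors $(\mathbf 1[\tau_i\in f(I_i)])_{i\le N}$.*

For $f\in\mathcal H_J$ put $\eta=2^{-J}$, $\Gamma=\eta\mathbb Z\cap[-1,1]$ and $\bar f=\eta\lfloor\pi f/\eta\rfloor$. A slot of level $\ell$ is *rough* for $f$ if $\bar f$ is not constant on the multiples of $\delta_{\ell+1}$ in it. It is *steep* for $f$ if $f$ takes two distinct values of $\Gamma$ on it.

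**Proposition 2.** *There are a constant $K$ and a choice of the cells such that, for all $J\ge2$, $f\in\mathcal H_J$ and $\ell\ge1$:*

- *if $q_\ell\ge KJ$, at most $KJ\log J$ cells of level $\ell$ are rough for $f$;*
- *if $q_\ell\ge KJ^2$, at most $KJ$ cells of level $\ell$ are steep for $f$.*

*Proof.* Make all choices uniformly and independently. Fix $J$ and $\ell$ with $q_\ell\ge KJ$.

A rough or steep slot contains a breakpoint of $f$, or a point at which a nonconstant affine piece of $f$ takes a value in $\Gamma$. By Lemma 3(a), each $f$ therefore has at most $2^{C_1J}$ such slots of level $\ell$.

Given the earlier levels, the $2^\ell$ cells are independent, and each is uniform among $2^{q_\ell}$ slots. A fixed set of at most $2^{C_1J}$ slots thus contains $r$ or more cells with probability at most
$$\binom{2^\ell}{r}2^{r(C_1J-q_\ell)}\le2^{-rq_\ell/2}.$$
Here $K$ is large, and we used $\ell\le2\log_2q_\ell$.

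As $f$ varies, Lemma 3(b) and (5.1) show that there are at most $2^\kappa$ possible sets of rough slots, where $\kappa=C(Jq_\ell+J^2\log J)$. For steep slots, Lemma 3(c) gives the same with $\kappa=C(Jq_\ell+J^3)$. Neither family depends on the random choices.

Take $r=\lceil2\kappa/q_\ell\rceil+2$. In each family, the probability that some member contains $r$ cells is at most $2^{-q_\ell}$. Under the respective conditions on $q_\ell$, we have $r\le CJ\log J$ and $r\le CJ$.

For each $\ell$ there are at most $q_\ell$ relevant values of $J$. The total failure probability is at most $\sum_{\ell:\,q_\ell\ge K}2q_\ell2^{-q_\ell}$, which is less than one for large $K$. ∎

Fix such a choice. In the rest of Subsections 5.1–5.3, $\rho$ satisfies Assumption A with $\rho_\Omega=\mu$, the depth is $J=\lceil n^\alpha\rceil$ with $0<\alpha<1$, and $n$ is large. Define the *resolution* $m$ by
$$\psi(\log_2m)=\log_2J .$$
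Then $J\le m\le J^2$. Let $k$ be the first level with $q_k\ge KJ$. The bounds on $\psi'$ give $2^k\asymp m$. Finally put
$$L=\lceil5\log_2n\rceil,\qquad R=J(\log n)^3 .$$
Then $k<L$ and $q_L\ge KJ^2$. A *run* is a union of consecutive cells of level $L$. In the statement below, cells are intersected with $\mathcal C$.

**Lemma 4.** *For every $f\in\mathcal H_J$ there are sets $E\subset B\subset\mathcal C$ with the following properties.*

*(i) The set $B$ is a union of at most $R$ cells of level $k$. On every other cell of level $k$, the oscillation of $\pi f$ is at most $1/n$.*

*(ii) The set $E$ is a union of at most $R$ cells of level $L$. The set $B$ splits into at most $R$ runs, and on each run, outside $E$, the function $\pi f$ is within $1/n$ of a constant in $n^{-1}\mathbb Z\cap[-1,1]$.*

*Proof.* Mark the rough cells of levels $k,\dots,L-1$ and the steep cells of level $L$. By Proposition 2 there are $O(J\log^2n)=o(R)$ marked cells. Let $E$ be the union of the marked cells of level $L$. Let $B$ be the union of the cells of level $k$ that contain a marked cell.

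For $x\in\mathcal C$, let $x_{(\ell)}$ be the left endpoint of the slot that forms its cell of level $\ell$. Put
$$s(x)=\bar f(x_{(L)})=\bar f(x_{(k)})+\sum_{\ell=k}^{L-1}\big[\bar f(x_{(\ell+1)})-\bar f(x_{(\ell)})\big].$$
The term with index $\ell$ vanishes unless the level-$\ell$ cell of $x$ is rough, and it is constant on each of the two children of that cell. Hence $s$ is constant on each cell of level $k$ outside $B$. It is also constant on each of $o(R)$ runs that partition $B$.

On a slot that is not steep, $\pi f$ oscillates by at most $2\eta$. So $|\pi f-s|\le3\eta$ on $\mathcal C\setminus E$. Since $6\eta\le1/n$, rounding $s$ to the nearest multiple of $1/n$ completes the proof. ∎

### 5.2. Bounding the minimal empirical risk

We use two kinds of programs.

First, let $f_0$ be a step function that equals one of the values of $f_\rho|_{\mathcal C}$ on each cell of level $\lfloor\frac12\log_2J\rfloor$, the value being taken in that cell. These cells have length at most $2^{-cJ^{1/4}}$. Therefore
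$$|f_0|\le1,\qquad |f_0-f_\rho|\le1/n\ \text{ on }\mathcal C, \tag{5.3}$$
and $f_0$ has a program of length $O(\sqrt J)$.

Second, let $N=2^\ell\le c_1m$, where $c_1>0$ is a small constant. By (5.2), Lemma 1 applies with $t=\lambda_\ell$. By (5.1) and $\psi'\ge1/4$, we have $t\le26c_1^{1/4}J$. Also $\sqrt N\le c_1^{1/2}J$. So we can fix $c_1$ such that
$$\text{every table }b_\chi\text{ with }N\text{ buckets has a program of length at most }J/(4C_0). \tag{5.4}$$

Let $N$ be the largest power of two not exceeding $\min\{n,c_1m\}$, and apply Lemma 2. By (5.3), replacing $f_\rho$ by $f_0$ changes the empirical risk by $O(1/n)$. By Proposition 1, some network in $\mathcal H_J$ agrees with $f_0+\tau s_\chi$ on the sample. Truncation does not increase $\varepsilon_D$. Hence, with high probability, every least squares estimator $f$ satisfies
$$\varepsilon_D(\pi f)-\varepsilon_D(f_\rho)\le-c_2\min\{1,m/n\}. \tag{5.5}$$

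### 5.3. Estimating the error of every minimizer

**Proposition 3.** *Let $\epsilon>0$, and let $n\to\infty$ along a sequence on which $m\ge Jn^\epsilon$.*

*(a) If $m\le n^{1-\epsilon}$, then with high probability every least squares estimator has $\|\pi f-f_\rho\|_2^2\asymp m/n$.*

*(b) If $m/n$ is bounded away from zero, then with high probability every least squares estimator has $\|\pi f-f_\rho\|_2^2\ge cn/m$.*

*Proof.* Since $2^k\asymp m$, we write $m$ for $2^k$, at the cost of changing constants. Note that $R\log n=o(m)$. For a cell $I$ of level $k$, let $n_I$ be the number of sample points in it, and let $Z_I$ be the sum of their $\zeta^i$.

Given $f$, put $\Delta=\pi f-f_\rho$ and take $B,E$ from Lemma 4. The function $f_\rho$ is Lipschitz and $\delta_k\le2^{-KJ}$. So on each cell $I$ of level $k$ outside $B$, $\Delta$ is within $2/n$ of a constant $u_I\in[-2,2]$. Put $\omega^2=m^{-1}\sum_{I\not\subset B}u_I^2$. Then
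$$\big|\omega-\|\Delta\mathbf 1_{B^c}\|_2\big|\le2/n. \tag{5.6}$$

*(a)* Let $\mathcal G$ be the finite class of functions obtained by overwriting $f_\rho$ on at most $R$ runs with constants from $n^{-1}\mathbb Z\cap[-1,1]$. Then $\log|\mathcal G|\le CR\log n$. The following four events do not involve $f$, and they hold with high probability.

1. Every $n_I$ is at least $n/(2m)$, by the Chernoff bound.
2. No cell of level $L$ contains two sample points, since $n^22^{-L}\to0$.
3. $\sum_IZ_I^2\le5n$. Indeed, the diagonal terms sum to at most $4n$, and the other terms have a sum with mean zero and variance at most $2n^2/m$.
4. Every $\phi\in\mathcal G$ satisfies $\varepsilon_D(\phi)-\varepsilon_D(f_\rho)\ge\frac12\|\phi-f_\rho\|_2^2-CR(\log n)/n$.

The last event follows from Bernstein's inequality and a union bound. The variable $X=(\phi(x)-y)^2-(f_\rho(x)-y)^2$ has $|X|\le4$, $\mathbb EX=\|\phi-f_\rho\|_2^2$ and $\mathbb EX^2\le16\,\mathbb EX$.

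On these events, we split the sum
$$\varepsilon_D(\pi f)-\varepsilon_D(f_\rho)=\frac1n\sum_i\big(\Delta(x^i)^2-2\Delta(x^i)\zeta^i\big) \tag{5.7}$$
according to whether $x^i\in B$. By events 1 and 3, the points outside $B$ contribute, up to $O(1/n)$,
$$\frac1n\sum_{I\not\subset B}(n_Iu_I^2-2u_IZ_I)\ge\frac{\omega^2}2-5\omega\sqrt{m/n}.$$

For the points in $B$, let $\phi\in\mathcal G$ equal $f_\rho$ outside $B$ and the constants of Lemma 4(ii) on $B$. By event 2, $E$ contains at most $R$ sample points, and $\mu(E)\le R/n^5$. So event 4 shows that the points in $B$ contribute at least $\frac12\|\Delta\mathbf 1_B\|_2^2-CR(\log n)/n$.

Adding the two parts and using (5.6), we obtain for every $f\in\mathcal H_J$
$$\varepsilon_D(\pi f)-\varepsilon_D(f_\rho)\ge\frac12\|\Delta\|_2^2-5\sqrt{m/n}\,\|\Delta\|_2-\frac{CR\log n}{n}. \tag{5.8}$$
For a least squares estimator, (5.5) and $R\log n=o(m)$ now give
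$$\frac12\|\Delta\|_2^2+\frac{c_2m}{2n}\le5\sqrt{m/n}\,\|\Delta\|_2 .$$
Dropping either term on the left yields $\frac{c_2}{10}\sqrt{m/n}\le\|\Delta\|_2\le10\sqrt{m/n}$.

*(b)* The cells have equal mass, so the events "$x^i$ and $x^j$ share a cell of level $k$" are pairwise independent. The number of such pairs thus has mean and variance at most $n^2/m\le Cn$. Hence $\sum_In_I^2\le Cn$ with high probability.

On this event, the Cauchy–Schwarz inequality shows that any $R$ cells contain at most $\sqrt{CRn}=o(n)$ sample points. By (5.5), (5.7) and $|\zeta^i|\le2$, a least squares estimator has $\sum_i|\Delta(x^i)|\ge cn$. Removing the points in $B$ leaves
$$c'n\le\sum_{I\not\subset B}n_I|u_I|\le\sqrt{Cn}\,\sqrt m\,\omega .$$
So $\omega^2\ge cn/m$. Since $m\le CJ^2=o(n^2)$, the error in (5.6) is negligible. ∎

### 5.4. Proofs of Theorems 1 and 2: Prescribing the critical depth

*Proof of Theorem 1.* Let $\mu_\beta$ be the measure constructed from $\psi(u)=\beta u$. Then $m=J^{1/\beta}\asymp n^{\alpha/\beta}$ and $m/J\ge n^{\alpha(1/\beta-1)}$. Proposition 3(a) covers $\alpha<\beta$, and Proposition 3(b) covers $\alpha\ge\beta$. The upper bound at $\alpha=\beta$ holds because the error is at most $4$. ∎

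*Proof of Theorem 2.* Let $\psi$ have slope $1/2$ on $[0,1]$. Then, for $j=1,2,\dots$, let it have slope $1$ until $\psi(u)/u=1-2^{-j-1}$, and slope $1/4$ until $\psi(u)/u=1/2$ again. Let $\mu_*$ be the resulting measure.

For each $\alpha\in[1/2,1)$, there are arbitrarily large $u$ with $\psi(u)=\alpha u$. For these $u$ take $n=\lceil2^u\rceil$. Then $\log_2J=\psi(u)+o(1)$. Since $\psi^{-1}$ is Lipschitz, $m\asymp n$, and Proposition 3(b) applies. ∎

### 5.5. Proof of Theorem 3: Learning rate of interpolating DCNNs

*Proof.* Suppose that $\alpha<\gamma$. Then $\min\{m,n^2/m\}\ge Jn^\epsilon$ for some $\epsilon>0$. Let $Y$ count the cells of level $k$ that contain both labels.

Each label has conditional probability at least $v_0/4$. Asking for a label $1$ from the first half of the sample and a label $-1$ from the second half gives
$$\mathbb EY\ge cm\min\{1,n/m\}^2=c\min\{m,n^2/m\}.$$
Increasing functions of disjoint sets of multinomial counts are nonpositively correlated [15]. Hence $\operatorname{Var}Y\le\mathbb EY$, and $Y>R$ with high probability. By Lemma 4(i), no network then interpolates the sample.

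Now suppose that $\gamma<\alpha<1$. Every interpolant is a least squares estimator, so the lower bound follows from (3.2).

For the upper bound, take $N\asymp m$ as in (5.4). Put $b_j^\pm=1$ if bucket $j$ contains a sample point with label $\pm1$, and $b_j^\pm=0$ otherwise. The function
$$F_0=\pi\big(f_0+2b^+_\chi-2b^-_\chi\big)$$
fits every point that is alone in its bucket. By (4.1), the expected number of other points is at most $5n^2/N\le Jn^{-\epsilon}$ for some $\epsilon>0$. With high probability there are $o(J)$ of them. For each one, add to $F_0$ the correction
$$\big(y^i-F_0(x^i)\big)\big(H(x_1-x^i_1)+H(x_1^i-x_1)-1\big).$$
The first coordinates $x_1^i$ are almost surely distinct. So the resulting function $F$ interpolates the sample and equals $F_0$ almost everywhere. Its program has length at most $J/C_0$.

Since $F_0=f_0$ on empty buckets,
$$\|\pi F-f_\rho\|_2^2\le n^{-2}+4\sum_ip_{\chi(x^i)} .$$
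The sum has mean at most $5n/N$. Its variance is at most $n\sum_jp_j^3\le n(5/N)^{3/2}$, which is $o(n^2/N^2)$ because $N\le J^2=o(n^2)$. So the error is at most $Cn/m$ with high probability. Proposition 1 turns $F$ into an interpolating DCNN with error of the same order. ∎

### 5.6. Proof of Theorem 4: Thin marginals are necessary

*Proof.* Take $t=\lfloor cJ\rfloor$ and $N=\lfloor ct^{1/\beta}\rfloor$ with $c$ small. By (3.3), Lemma 1 applies. Since $\sqrt N\le t$, its programs have length at most $J/C_0$.

Let $F$ equal $1$ on the empty buckets and $0$ on the others. Then $F$ vanishes on the sample, and $\mathbb E(1-\|F\|_2^2)\le5n/N$. This tends to zero because $\alpha>\beta$. Proposition 1 gives the required minimizer. ∎

That $\mu_\beta$ satisfies (3.3) follows from (5.1) and (5.2), applied to the largest $\ell\ge0$ with $\lambda_\ell\le t$.

**Remark 1.** The upper bound in (3.1) needs no lower bound on the noise: compare with $f_0$ and use (5.8). In particular it holds for $y\equiv0$.

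**Remark 2.** Thinness alone does not raise the critical exponent. Suppose that we always choose the first and the last slot. The cells have the same sizes as before, but the index of the level-$\ell$ cell can now be found in $O(\ell)$ instructions. Starting from $z=x_1$, set $e_i\leftarrow H(z-\delta_{i-1}/2)$ and $z\leftarrow z-e_i(\delta_{i-1}-\delta_i)$ for $i=1,\dots,\ell$, accumulating the digits $e_i$ in one register. With this index as $\chi$, the last proof gives inconsistent minimizers for every $\alpha>1/2$. With unrestricted weights, the positions of the cells matter as well as their sizes.

## 6. Related Work, Discussions, and Conclusions

Learning theory for DCNNs has mainly produced upper bounds. Besides [1], these include universal consistency [5], nearly minimax rates with pooling [6], and nearly minimax rates for norm-constrained networks with several channels [7]. They concern well-chosen depths, and do not say what happens at larger ones.

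For fully connected networks, Fan, Gu and Zhou [8] bound the statistical error from below by exhibiting a bad approximate minimizer. For looped networks, [9] obtains a lower bound on the error by comparing the fit with a network that follows local noise. Our inequality (5.5) plays the same role. The new ingredient here is Proposition 2. It controls all networks of all depths on one fixed measure, and so yields matching upper bounds and a continuum of critical exponents.

The closest work in technique is that of Siegel [10], which quantifies a theorem of Sontag [11]. Siegel shows that shattering all sets of $n$ points with exponentially small separation requires $\Omega(n)$ parameters. He compares the number of sign changes of one network with the number of sign patterns on a fine grid. Proposition 2 is a random, multiscale version of that comparison. Yang and Yang [12] give further lower bounds in terms of width, depth and separation. These results concern worst-case finite data sets and do not treat prediction error.

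On the constructive side, bit extraction comes from [3, 4]. Park, Lee, Yun and Shin [13] showed that separation can be paid for by an additive logarithmic cost in depth, which is the role of hashing in Lemma 1. Vardi, Yehudai and Shamir [14] memorize well-separated data with about $\sqrt n$ parameters. Factoring a long filter and passing it through ReLU layers with large biases is due to Zhou [2].

In conclusion, $1/2$ is the largest depth exponent below which least squares over DCNNs learns under every input distribution, and each exponent in $[1/2,1)$ is critical for some distribution. Our examples are singular measures on a segment. For marginals with a bounded density and $\alpha>1/2$, we show only that some minimizer fails. For $\beta<\alpha\le\gamma$ we have no upper bound matching (3.2). The results concern global minimizers and say nothing about which networks gradient descent finds.

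## Appendix A

Write the networks as $f_\theta$ with $\theta\in\mathbb R^P$, where $P\le CJ$. They have $U\le CJ^2$ neurons. Once it is specified which neurons are active at a given input, all pre-activations and the output are polynomials in $\theta$ of degree at most $J+1$. We use two classical facts.

**(F1)** For $p$ polynomials of degree at most $g$ on $\mathbb R^P$, the vector recording which of them are nonnegative takes at most $2(2epg)^P$ values. This follows from [16, Theorem 8.3].

**(F2)** A subset of $\mathbb R^P$ defined by weak polynomial inequalities whose degrees sum to $G$ has at most $(2+G)^P$ connected components [17, Theorem 3].

### A.1. Proof of Lemma 3(a)

Each neuron has at most $S+1$ inputs, and $\sigma$ at most doubles the number of affine pieces. So a neuron in layer $j$ has at most $(2S+2)^j$ pieces on $[0,1]$. The output has at most $d_J(2S+2)^J\le2^{CJ}$ pieces. ∎

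### A.2. Proof of Lemma 3(b)

Counting layer by layer on all $N$ points would give the exponent $J^2\log N$, which is too large. Following Warren [18], we first reduce to $P$ points.

Choose one parameter vector for each pattern. Lowering the thresholds $\tau_i$ slightly preserves these finitely many patterns. A locally Lipschitz map from $\mathbb R^P$ to $\mathbb R^{P+1}$ has an image of measure zero. So we can choose the new thresholds such that no $\theta$ satisfies more than $P$ of the equations $f_\theta(t_i)=\tau_i$.

Write a pattern as $s\in\{\pm1\}^N$. The closed set
$$K_s=\{\theta:\ s_i(f_\theta(t_i)-\tau_i)\ge0\text{ for all }i\}$$
is nonempty. Choose a point of $K_s$ at which the number of equalities is largest, and let $\mathcal I$ index these equalities. Then $|\mathcal I|\le P$. Let $V$ be the connected component of that point in
$$V_{\mathcal I}=\{\theta:\ f_\theta(t_i)=\tau_i\text{ for all }i\in\mathcal I\}.$$
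By maximality, the inequalities with $i\notin\mathcal I$ are strict throughout $V\cap K_s$. This set is therefore open and closed in $V$, so it equals $V$. Consequently $s$ is determined by $\mathcal I$, the signs $(s_i)_{i\in\mathcal I}$, and $V$. There are at most $(2N+1)^P$ choices of the first two.

It remains to count the components of $V_{\mathcal I}$. As in [3], consider the activation patterns at the at most $P$ inputs $t_i$, $i\in\mathcal I$. Given the pattern in the earlier layers, (F1) leaves at most $2(2ePd_j\,j)^P$ patterns in layer $j$. In total there are at most $2^{CJ^2\log J}$ activation patterns.

For each of them, impose the corresponding weak inequalities on the pre-activation polynomials, together with the equations for the outputs. Since $\sigma(0)=0$, these sets lie in $V_{\mathcal I}$, and they cover it. By (F2), each has at most $\big(2+(PU+2P)(J+1)\big)^P\le2^{CJ\log J}$ components. Multiplying the three counts gives the claim. ∎

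### A.3. Proof of Lemma 3(c)

We enumerate all $2^U$ activation patterns of a single input, as in [19]. We have $\tau_i\in f_\theta(I_i)$ exactly when, for one of these patterns, a system of at most $U+4$ inequalities
$$a_l(\theta)\,t+b_l(\theta)\ge0$$
has a solution $t$. The inequalities express the pattern, the condition $t\in I_i$, and the equation $f_\theta(t)=\tau_i$. Their coefficients are polynomials of degree at most $J+1$.

Such a system is solvable exactly when $b_l\ge0$ whenever $a_l=0$, and $a_lb_{l'}-a_{l'}b_l\ge0$ whenever $a_l>0>a_{l'}$. So the vector in (c) is determined by which members of a list of at most $CN2^UU^2$ polynomials of degree at most $2J+2$ are nonnegative. By (F1), it takes at most $(2N)^{CJ}2^{CJ^3}$ values. ∎
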